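# How Many Labels Can Self-attention Save? Tight Bounds for Graph Convolution on the Core Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers have been argued to need fewer labels than graph convolutional networks (GCNs) when node labels follow a majority vote of discriminative nodes in a core neighborhood. The argument of Li et al. (2024) compares two sufficient conditions and leaves the necessary ones open. This paper determines the minimax label complexity of graph convolution in a noiseless version of their data model, up to absolute constants. With $M$ patterns, vote margin $\gamma$, and core neighborhoods containing at least a $\rho$ fraction of the graph, one convolution needs $\Theta(\min\{M,\gamma^{-2},\gamma^{-1}\rho^{-1/2}\}/\epsilon)$ labels to reach error $\epsilon$. Arbitrary further computation on the graph adds exactly one term to this minimum, and a learner that ignores the node features attains that term. The resulting lower bound holds for every depth, width, and optimizer. For constant $\rho$ and confusion ratio, the GCN's dependence on the fraction $\gamma_d$ of discriminative nodes improves from $\gamma_d^{-4}$ to $\gamma_d^{-1}$ and no further. We also give graphs on which one convolution needs $\Omega(\gamma_d^{-1})$ labels, while three gradient steps on a Graph Transformer succeed with $O(\log\gamma_d^{-1})$.

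## 1. Introduction

A GCN (Kipf & Welling, 2017) averages the features around a node with fixed weights, whereas a Graph Transformer (GT) learns those weights. Li et al. (2024) proposed a data model for studying what this difference means for generalization. A fraction $\gamma_d$ of the $N$ nodes carry one of two discriminative patterns, and each label is the majority pattern in a *core neighborhood* of size at least $N/\mathrm{poly}(Z)$, where $Z$ is the range of the positional encoding. They report sufficient numbers of labels that scale as $\gamma_d^{-2}$ for a GT and $\gamma_d^{-4}$ for a GCN. Both bounds also carry a factor $\delta_{z_m}^2\log N$, where $\delta_{z_m}$ is the size of the largest core neighborhood.

The ratio $\gamma_d^{-2}$ is their measure of the benefit of self-attention. A footnote in their Section 4.4 points out that a rigorous comparison would also need necessary conditions. This leaves two questions.

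- *How many labels does graph convolution need in this model, and can depth reduce that number?*
- *How much of this cost can self-attention remove?*

To our knowledge, this paper gives the first matching upper and lower bounds for graph convolution in this model. Its **technical contributions** are as follows.

**First, this paper finds the minimax rate of one graph convolution.** The rate is simultaneously tight in the number of patterns, the vote margin, the neighborhood size, and the number of labels. A linear maximum-margin GCN attains it.

**Secondly, this paper finds the minimax rate when arbitrary computation on the graph follows the first convolution.** For the lower bound, we construct exponentially many labelings that share one graph and one matrix of averaged features. The upper bound shows that large core neighborhoods make node features unnecessary.

**Third, this paper proves an exponential separation between a gradient-trained GT and GCNs.** For constant neighborhood density and confusion ratio, the largest factor that self-attention can save over one convolution is $\gamma_d^{-1}$, up to a logarithm.

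## 2. Related Works

**Attention versus averaging.** Fountoulakis et al. (2023) compare graph attention and convolution in contextual stochastic block models. Laha et al. (2026) prove an error floor for GCNs of any fixed depth in a regression problem with corrupted edges. Oymak et al. (2023) separate softmax prompt-attention from linear baselines and analyze its first few gradient steps; our alternating training schedule follows their idea. In our setting a linear GCN represents the labels exactly, so the separation concerns only the number of labels.

**Lower bounds from rotation invariance.** Hiding a sparse target by a rotation goes back to Ng (2004) and Warmuth & Vishwanathan (2005). Li, Zhang & Arora (2021) use it to separate architectures. The closest argument to ours is that of Warmuth et al. (2021), who flip the signs of Hadamard rows. Corollary 4.5 embeds their construction in graphs. Our main lower bounds need more: the inputs must be histograms of large overlapping neighborhoods in an undirected graph, every node must obey the voting rule, and for deep networks the graph itself must reveal nothing.

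**Margin and mistake bounds.** Bounds for the maximum-margin classifier in terms of dimension or margin are classical (Vapnik, 1998; see Hanneke & Kontorovich, 2026, for a sharp high-probability margin bound). They give the terms $M$ and $\gamma^{-2}$ below. For the term $\gamma^{-1}\rho^{-1/2}$ we combine leave-one-out analysis with a split into a low-dimensional part and a small-norm part, as in spectral analyses of support vector machines (Blanchard et al., 2008). Our featureless learner is a version of Winnow (Littlestone, 1988).

## 3. Problem Formulation and Learning Algorithms

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph with $N$ nodes. Node $n$ has a feature $x_n$, a label $y_n\in\{\pm1\}$, and a core neighborhood $\mathcal N^n$, which consists of the nodes at distance $z_m$ from $n$. Its *averaged feature* is
$$\bar x_n=\frac1{|\mathcal N^n|}\sum_{v\in\mathcal N^n}x_v .$$
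The labels of $L\ge1$ independent uniform nodes are revealed. The error of a predictor $F$ is the fraction of nodes with $y_nF(n)\le0$. The hinge loss is at least the error, so our lower bounds apply to it too. We consider two classes of possibly randomized learners, with no limit on computation.

- A **shallow learner** receives the labeled nodes and $(\bar x_n)_{n\in\mathcal V}$. This includes the GCN in Theorem 4.6 of Li et al. (2024) when it aggregates over the full core neighborhood.
- A **deep learner** also receives $\mathcal G$ and $z_m$. This includes every network that reads the features only through a first layer of the form $W\bar x_n$, whatever its later layers, structural encodings, loss, and optimizer.

The upper bounds use three algorithms. Their parameters $\gamma_d,\theta,\rho$ are defined in Section 4.2.

**Algorithm 1 (maximum-margin GCN).** Return $F(n)=w^\top\bar x_n$, where $w$ minimizes $\|w\|$ subject to $y_nw^\top\bar x_n\ge1$ at all labeled nodes.

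**Algorithm 2 (featureless GCN).** Give every node two weights $w_v^+=w_v^-=1$, and let $F(n)$ be the mean of $w_v^+-w_v^-$ over $\mathcal N^n$. Process the labeled nodes in order. Whenever $y_nF(n)\le0$, update
$$w_v^\pm\leftarrow(1\pm y_n\eta_n)\,w_v^\pm\quad(v\in\mathcal N^n),\qquad \eta_n=\frac{\theta\rho N}{2|\mathcal N^n|}.$$
Return the predictor held just before a uniformly random one of the $L$ rounds.

**Algorithm 3 (three gradient steps on a GT).** The network is
$$F(n)=\mathrm{Relu}(w_+^\top\tilde x_n)-\mathrm{Relu}(w_-^\top\tilde x_n),\qquad \tilde x_n=\sum_{v\in\mathcal N^n}x_v\,\mathrm{softmax}_n(x_v^\top W_Qx_n).$$
This is the GT of Li et al. with two neurons and $W_K=W_V=I$, restricted to the core neighborhood as in their Theorem 4.8. Start from $w_\pm=0$ and $W_Q=0$, with the convention $\mathrm{Relu}'(0)=1$. Take three full-batch gradient steps on the average hinge loss: first on $w_\pm$, then on $W_Q$, then on $w_\pm$. The step sizes are
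$$\eta_1=1,\qquad \eta_2=60L\gamma_d^{-2}\ln(2L/\gamma_d),\qquad \eta_3=48L^2\gamma_d^{-2}.$$

## 4. Theoretical Results

### 4.1. Theoretical Insights

Table 1 shows the number of labels needed for a small constant error, with many patterns and a fixed confusion ratio.

*Table 1. Label complexity of graph convolution.*

| | $\rho$ constant | $\rho\le\gamma_d^2$ |
|---|---|---|
| Sufficient condition of Li et al. | $\gamma_d^{-4}\delta_{z_m}^2\log N$ | $\gamma_d^{-4}\delta_{z_m}^2\log N$ |
| Shallow learners | $\Theta(\gamma_d^{-1})$ | $\Theta(\gamma_d^{-2})$ |
| Deep learners | $\Theta(\log\gamma_d^{-1})$ | $\Theta(\gamma_d^{-2})$ |

**(P1) Averaging hides the patterns.** Averaged features determine the labels, but they need not reveal which directions are patterns. The cost is smaller for large neighborhoods, because a globally rare pattern is then also locally rare.

**(P2) Depth helps only when the graph alone is more informative.** In the worst case, combining the graph with the averaged features is no better than using the better of the two.

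**(P3) Self-attention can help through training alone.** It removes irrelevant patterns from the gradients of the labeled nodes. This can suffice even if attention stays uniform at almost all other nodes.

### 4.2. Data Model Assumptions

Each feature is one of at most $M$ orthonormal patterns $\mu_1,\mu_2,\dots$, which are not given to the learner. Let $\mathcal D_j$ be the set of nodes with pattern $\mu_j$. Nodes in $\mathcal D_1$ and $\mathcal D_2$ are *discriminative*, and their labels are $+1$ and $-1$ respectively. A discriminative node is *class-relevant* for $n$ if its label is $y_n$, and is a *confusion node* otherwise.

The winning margin $\Delta_n(z)$ is the number of class-relevant nodes minus the number of confusion nodes at distance $z\ge1$ from $n$. As in Li et al., $z_m$ maximizes the average of $\Delta_n(z)$ over $n$.

**Definition 4.1.** Let $\gamma_d\in(0,1]$ and $\epsilon_{\mathcal S}\in[0,1/2)$ be rational, and let $\rho>0$. The class $\mathcal C(M,\gamma_d,\epsilon_{\mathcal S},\rho)$ consists of the instances, of any size $N$, in which $|\mathcal D_1\cup\mathcal D_2|=\gamma_dN$ and every node $n$ satisfies the following.

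- **(A1)** $|\mathcal N^n|\ge\rho N$.
- **(A2)** At least a $\gamma_d/2$ fraction of $\mathcal N^n$ is discriminative.
- **(A3)** At most an $\epsilon_{\mathcal S}$ fraction of the discriminative nodes in $\mathcal N^n$ are confusion nodes.

We write $\theta=1-2\epsilon_{\mathcal S}$ and call $\gamma=\gamma_d\theta$ the *vote margin*.

Condition (A1) with $\rho=1/\mathrm{poly}(Z)$ is assumed by Li et al. Conditions (A2) and (A3) impose at every node what their $\gamma_d$ and $\epsilon_{\mathcal S}$ describe on average, and we allow no inconsistent labels. These restrictions strengthen the lower bounds. The upper bounds are claimed only for $\mathcal C$.

### 4.3. Main Theoretical Results for Graph Convolution

Let $\mathrm{Err}_{\rm sh}(L)$ be the infimum, over shallow learners, of the worst expected error over $\mathcal C$. Define $\mathrm{Err}_{\rm deep}(L)$ in the same way. Below, $c,c_0>0$ are absolute constants.

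**Theorem 4.2 (One convolution).** *Suppose $M\ge1/c_0$, $\gamma_d\le c_0$, and $\rho\le1/4$. Let*
$$D_1=\min\Big\{M,\ \frac1{\gamma^2},\ \frac1{\gamma\sqrt\rho}\Big\}.$$
*Then, for every $L\ge1$,*
$$c\min\{1,D_1/L\}\le \mathrm{Err}_{\rm sh}(L)\le 102\,D_1/L .$$
*Algorithm 1 attains the upper bound, which needs no restriction on $M,\gamma_d,\rho$.*

**Remark 1 (How far the GCN bound can be improved).** On $\mathcal C$, the factor $\delta_{z_m}^2\log N$ can be removed. For constant $\rho$ and $\epsilon_{\mathcal S}$, the exponent of $1/\gamma_d$ drops from $4$ to exactly $1$. At a fixed target error, no architecture can then save more than a factor $O(\gamma_d^{-1})$ over Algorithm 1.

**Remark 2 (The hard instances).** The lower bounds use regular graphs with exactly balanced classes, in which every core neighborhood has discriminative fraction exactly $\gamma_d$. They therefore cover mean, sum, and symmetric normalization alike.

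### 4.4. What Does Depth Improve? A Comparison with Featureless Learning

**Theorem 4.3 (Any depth).** *Under the conditions of Theorem 4.2, let*
$$D_2=\min\Big\{D_1,\ \frac{\ln(2/\gamma_d)}{\rho\,\theta^2}\Big\}.$$
*Then, for every $L\ge1$,*
$$c\min\{1,D_2/L\}\le \mathrm{Err}_{\rm deep}(L)\le 102\,D_2/L .$$
*The lower bound holds on a family of instances with the same graph and the same averaged feature at every node. One of Algorithms 1 and 2 attains the upper bound.*

For large $M$, access to the graph lowers the order of the label complexity precisely when $\theta\sqrt\rho\gg\gamma_d\ln(2/\gamma_d)$.

The theorem also shows the strength of the assumption $\rho=1/\mathrm{poly}(Z)$. Under it, Algorithm 2 reaches expected error $\epsilon$ from $\mathrm{poly}(Z)\ln(2/\gamma_d)/(\theta^2\epsilon)$ labels without reading any feature.

### 4.5. How Much Does Self-attention Save?

Let $h_{nj}$ and $\nu_j$ be the frequencies of $\mu_j$ in $\mathcal N^n$ and in $\mathcal V$. For $\Lambda\ge1$, call an instance of $\mathcal C(M,\gamma_d,0,\rho)$ *$\Lambda$-flat* if its classes have equal size, $h_{nj},\nu_j\le\Lambda\gamma_d$ for all $n,j$, and $\sum_ny_nh_{nj}=0$ for all $j\ge3$. The last condition says that non-discriminative patterns are uncorrelated with the labels.

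**Theorem 4.4 (Generalization of the GT).** *Let $\delta\in(0,1)$ and $L=\lceil8\cdot10^4\Lambda^4\ln(2M/\delta)\rceil$. On every $\Lambda$-flat instance, Algorithm 3 has zero hinge loss at all nodes with probability at least $1-\delta-L^2\Lambda\gamma_d$.*

**Corollary 4.5 (Exponential separation).** *For every sufficiently large power of two $M$, there are two families of $2$-flat instances with the following properties.*

*(a) In the first, $\gamma_d=1/M$ and $\rho=1/4$. Every shallow learner with $L\le M/4$ has expected error at least $1/8$ on a random member.*

*(b) In the second, $\gamma_d=2/M$ and $\rho=1/(2M)$. Every deep learner with $L\le M/4$ has expected error at least $1/4$ on a random member.*

*On every member of both families, Algorithm 3 with $O(\log M)$ labels has zero hinge loss with probability at least $0.99$.*

Part (a) matches the limit in Remark 1 up to a logarithm. In Algorithm 3, $W_Qx_n$ stays zero unless some labeled node has the same pattern as $n$. Attention therefore remains exactly uniform on all but an $O(M^{-1}\log M)$ fraction of these graphs, which is insight (P3).

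### 4.6. Proof Sketch

The hard graphs have $G$ components. Each contains a pool of nodes and $k$ pairs of probe blocks, and each pair splits the pool into two halves. A hidden sign for each pair decides which half votes $+1$. Changing the signs reflects the patterns and rearranges the pool, so that no averaged feature changes.

Four constraints limit the number $Gk$ of hidden signs.

1. Neighborhoods are large, so $G\lesssim1/\rho$.
2. There are at most $M$ patterns, so $Gk\lesssim M$.
3. Pattern frequencies are nonnegative, so $k\sqrt G\lesssim1/\gamma$.
4. If the graph is visible, a $\gamma_d$ fraction of the pool must bias $k$ fixed splits by $\theta$ each, so $k\lesssim\theta^{-2}\ln(2/\gamma_d)$.

Maximizing $Gk$ under the first three constraints gives $D_1$. Adding the fourth gives $D_2$. Lemmas B.1 and B.2 carry out the construction, and Lemmas B.3 and B.4 give the matching upper bounds.

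## 5. Conclusion, Limitation, and Future Work

This paper determines the label complexity of graph convolution under core-neighborhood voting, with and without further access to the graph. It also turns the comparison with self-attention into a proved separation.

The lower bounds concern averages over full neighborhoods. They do not cover subsampled neighborhoods, skip connections from raw features, or nonlinear maps applied before averaging. The general hard instances may be very large, although those of Corollary 4.5 can be taken to have $O(M^2)$ nodes. The last term of $D_2$ is attained by Algorithm 2, and we do not claim that SGD on a standard deep GCN attains it. Theorem 4.4 uses a layer-wise schedule and a known core distance. Inconsistent labels and joint training of all layers remain to be studied.

## References

- Blanchard, G., Bousquet, O., and Massart, P. Statistical performance of support vector machines. *Annals of Statistics*, 2008.
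- Fountoulakis, K., Levi, A., Yang, S., Baranwal, A., and Jagannath, A. Graph attention retrospective. *JMLR*, 2023.
- Hanneke, S. and Kontorovich, A. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
- Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.
- Kipf, T. N. and Welling, M. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- Laha, S., Liu, S., and Austern, M. Graph attention network for node regression on random geometric graphs with Erdős–Rényi contamination. arXiv:2601.23239, 2026.
- Li, H., Wang, M., Ma, T., Liu, S., Zhang, Z., and Chen, P.-Y. What improves the generalization of Graph Transformers? A theoretical dive into the self-attention and positional encoding. *ICML*, 2024.
- Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
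- Littlestone, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.
- Ng, A. Y. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- Oymak, S., Rawat, A. S., Soltanolkotabi, M., and Thrampoulidis, C. On the role of attention in prompt-tuning. *ICML*, 2023.
- Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.
- Vershynin, R. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
- Warmuth, M. K., Kotłowski, W., and Amid, E. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; *ALT*, 2021.
- Warmuth, M. K. and Vishwanathan, S. V. N. Leaving the span. *COLT*, 2005.

# APPENDIX

Appendix A collects notation. Appendix B states four lemmas and derives the main results from them. Appendix C proves the lemmas, and Appendix D gives two extensions.

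## A. Preliminaries

In the basis of patterns, $\bar x_n$ is the probability vector $h_n=(h_{nj})_j$. Conditions (A1)–(A3) give
$$h_{nj}\le\nu_j/\rho,\qquad y_n(h_{n1}-h_{n2})\ge\gamma/2.\tag{1}$$

For uniform $s\in\{\pm1\}^k$ we have $\mathbb E\langle s,x\rangle^4\le3\|x\|^4$. Hölder's inequality then gives
$$\|x\|/\sqrt3\le\mathbb E|\langle s,x\rangle|\le\|x\|.\tag{2}$$
Let $\lambda_k=\mathbb E|s_1+\dots+s_k|/k$. This number is rational, $\lambda_1=1$, and $\lambda_k\ge1/\sqrt{3k}$. With $\operatorname{sgn}0=0$, symmetry gives
$$\mathbb E[s_i\operatorname{sgn}\langle\sigma,s\rangle]=\lambda_k\sigma_i\qquad(\sigma\in\{\pm1\}^k).\tag{3}$$

In the hard instances, patterns come in pairs. They are indexed by $(r,\pi)\in\mathcal P\times\{\pm1\}$, where $\mathcal P=\{\mathsf d,\mathsf c\}\sqcup\mathcal R$ and $\mathcal R\neq\emptyset$. The pair $\mathsf d$ is discriminative, and $\mathsf c$ is an auxiliary pair. Let $(e_r)$ be the standard basis of $\mathbb R^{\mathcal P}$, and let $f\in\mathbb R^{\mathcal P}$ be the uniform distribution on $\mathcal R$.

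**Definition A.1.** Fix integers $G,k\ge1$ and a rational $q\in(0,1]$, and put $\kappa=(1+q)\gamma_d$. A *design* assigns to each $\sigma\in\{\pm1\}^{G\times k}$ and $g\in[G]$ a law, with rational probabilities, of a tuple
$$(r,\pi,s_0,s_1,\dots,s_k)\in\mathcal P\times\{\pm1\}^{k+2}.$$
Write $p_g=\mathbb E[e_r]$ and $t_{g,i}=\mathbb E[\pi s_ie_r]$ for $0\le i\le k$. We require the following.

- **(B1)** Each law is invariant under negating $\pi,s_0,\dots,s_k$ simultaneously. For $i\ge1$, all four values of $(s_0,s_i)$ have positive probability.
- **(B2)** $p_g(\mathsf d)=\kappa$, and $\pi=s_0$ whenever $r=\mathsf d$. Also, $t_{g,i}(\mathsf d)=\kappa\theta\sigma_{g,i}$ for $i\ge1$.
- **(B3)** There are orthogonal matrices $R^\sigma$ such that none of the vectors $p_g$ and $R^\sigma t_{g,i}$ depends on $\sigma$.

The design is *rigid* if, in addition, the law of $(s_0,\dots,s_k)$ does not depend on $\sigma$.

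## B. Key Lemmas and Proof of the Main Theorems

**Lemma B.1 (From designs to graphs).** *Let $\chi=q/(1+q)$ and $\sigma_{g,0}=1$. A design yields, for each $\sigma$, a regular instance of $\mathcal C(2|\mathcal P|,\gamma_d,\epsilon_{\mathcal S},1/(4G))$ with the following properties.*

*(i) Each node has a type $(g,i,\zeta)\in[G]\times\{0,\dots,k\}\times\{\pm1\}$. The types with $i\ge1$ equally share a $\chi$ fraction of the nodes, and those with $i=0$ equally share the rest. A node of type $(g,i,\zeta)$ has label $\zeta\sigma_{g,i}$ and*
$$h_n(r,\pi)=\frac{p_g(r)+qf(r)+\pi\zeta\,t_{g,i}(r)}{2(1+q)}.\tag{4}$$

*(ii) For uniform $\sigma$, every shallow learner has expected error at least $\frac\chi2\big(1-\frac{\chi L}{Gk}\big)$. If the design is rigid, the same bound holds for every deep learner.*

**Lemma B.2 (Existence of designs).** *There is an absolute integer $C_0$ with the following property. Suppose $\gamma_d\le1/24$ and $144\,\gamma k\sqrt{C_0G}\le1$. Then, for every rational $q\in(0,1]$, there is a design with $|\mathcal R|=5C_0Gk$. It is rigid if $k\le\ell m$, where*
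$$\ell=\Big\lfloor\log_2\frac1{12\gamma_d}\Big\rfloor,\qquad m=\max\Big\{1,\Big\lfloor\frac1{3\theta^2}\Big\rfloor\Big\}.$$

**Lemma B.3 (Leave-one-out errors).** *Take any list of labeled nodes from an instance of $\mathcal C$. At most $102D_1$ entries are misclassified by Algorithm 1 when it is trained on the other entries.*

**Lemma B.4 (Number of updates).** *On any sequence of nodes from an instance of $\mathcal C$, Algorithm 2 makes at most $8\ln(2/\gamma_d)/(\rho\theta^2)$ updates.*

**Proof of Theorems 4.2 and 4.3.**

*Upper bounds.* Apply Lemma B.3 to $L+1$ independent nodes. By exchangeability, Algorithm 1 has expected error at most $102D_1/(L+1)$.

In Algorithm 2, the probability of an update in a round equals the expected error of the predictor held before that round. Averaging over rounds and applying Lemma B.4 bounds its expected error by $8\ln(2/\gamma_d)/(\rho\theta^2L)$.

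*Lower bounds.* Put
$$X=\frac1{144\sqrt{C_0}\,\gamma},\qquad Y=\frac{M-4}{10C_0},\qquad V=\frac1{4\rho}.$$
Let $k_0=\infty$ for shallow learners and $k_0=\ell m$ for deep learners. For small enough $c_0$, we have $\gamma_d\le1/24$, all four of these numbers are at least $1$, $Y=\Omega(M)$, and $\ell m=\Omega(\theta^{-2}\ln(2/\gamma_d))$. Choose
$$G=\lfloor\min\{V,X^2,Y\}\rfloor,\qquad k=\lfloor\min\{X/\sqrt G,\ Y/G,\ k_0\}\rfloor .$$
Both are at least $1$. Lemma B.2 applies, $2|\mathcal P|=4+10C_0Gk\le M$, and $1/(4G)\ge\rho$.

If $V\le\min\{X^2,Y\}$, then $G\ge V/2$ and $Gk\ge\frac14\min\{X\sqrt V,Y,k_0V\}$. Otherwise, $Gk\ge G\ge\frac12\min\{X^2,Y\}$. Thus $Gk=\Omega(D_1)$ in the shallow case and $Gk=\Omega(D_2)$ in the deep case.

Finally, choose $q$ so that $\chi=\frac12\min\{1,Gk/L\}$. Lemma B.1 gives expected error at least $\frac18\min\{1,Gk/L\}$. ∎

**Proof of Theorem 4.4.** Work in the basis of patterns, and put $\varepsilon=1/(200\Lambda)$. We may assume $L^2\Lambda\gamma_d<1$, since otherwise there is nothing to prove. This implies $\Lambda^2\gamma_d\le\varepsilon$.

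*Step 1.* The first step gives $w_\pm=\pm g$, where $g$ is the sample mean of $y_nh_n$. Flatness and (A2) give $\mathbb Eg_1\ge\gamma_d/4$, $\mathbb Eg_2\le-\gamma_d/4$, and $\mathbb Eg_j=0$ for $j\ge3$. By Hoeffding's inequality, $\|g-\mathbb Eg\|_\infty\le\varepsilon\gamma_d$ except with probability $2Me^{-L\varepsilon^2/(2\Lambda^2)}\le\delta$.

The labeled nodes have pairwise distinct patterns except with probability $L^2\Lambda\gamma_d$. Assume both events. Since $g_1>0>g_2$, both labels occur in the sample. Each neighborhood contains only one discriminative pattern, so
$$|g^\top h_n|\le\varepsilon\gamma_d+\Lambda^2\gamma_d^2\le2\varepsilon\gamma_d .$$

*Step 2.* Now $F(n)=g^\top\tilde x_n$. All hinge terms are active because $\|g\|_\infty<1$. After the second step, the logit that a labeled node $n$ gives to pattern $j$ is $\eta_2\Gamma_{nj}/L$, where
$$\Gamma_{nj}=y_nh_{nj}(g_j-g^\top h_n).$$
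For the class-relevant pattern, $\Gamma_{nj}\ge\frac12(\frac14-3\varepsilon)\gamma_d^2\ge\gamma_d^2/10$. For the other discriminative pattern, $\Gamma_{nj}=0$. For $j\ge3$, $|\Gamma_{nj}|\le3\Lambda\varepsilon\gamma_d^2\le\gamma_d^2/60$.

Let $T=\ln(2L/\gamma_d)$. These three logits are at least $6T$, equal to $0$, and at most $T$, respectively. Hence a labeled node puts attention at most
$$\iota=\frac2{\gamma_d}e^{-5T}=\frac{\gamma_d^4}{16L^5}$$
outside its class-relevant pattern.

An arbitrary node has either zero logits or the logits of one labeled node. Its discriminative logits are therefore nonnegative, and its other logits are at most $T$. It has no confusion nodes, so its attention on its class-relevant pattern is at least $\frac{\gamma_d}2e^{-T}=\gamma_d^2/(4L)$.

*Step 3.* A labeled node satisfies
$$1>y_ng^\top\tilde x_n\ge(1-\iota)\gamma_d/5-\iota\varepsilon\gamma_d>0.$$
Its hinge term is active, and it activates only the neuron matching its label. The third step therefore gives
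$$w_\pm=\pm g+\frac{\eta_3}L\sum_{n\text{ labeled},\ y_n=\pm1}\tilde x_n .$$
Let $v$ be any node with label $+1$. All the vectors $\tilde x$ are probability vectors, and $\tilde x_v$ has no mass on $\mu_2$. Thus
$$w_+^\top\tilde x_v\ge-1+\frac{\eta_3}L\cdot\frac12\cdot\frac{\gamma_d^2}{4L}=5,\qquad w_-^\top\tilde x_v\le1+\eta_3\iota\le4 .$$
So $F(v)\ge1$. The argument for label $-1$ is symmetric. ∎

**Proof of Corollary 4.5.** Let $H$ be a Hadamard matrix of order $P=M/2$. Index its columns by $\mathcal P$ so that column $\mathsf d$ is all ones, and write $H_i$ for its rows.

(a) Take $G=q=1$ and $k=P/2$. Number the rows with $H_{i\mathsf c}=-1$ by $1,\dots,k$. Draw $(r,\pi)$ uniformly and set $s_i=\pi\sigma_iH_{ir}$ for $i\ge1$. Let $s_0=\pi$ if $r\in\{\mathsf d,\mathsf c\}$, and let $s_0$ be an independent uniform sign otherwise.

Then $t_0=(e_{\mathsf d}+e_{\mathsf c})/P$ and $t_i=\sigma_iH_i/P$, and these vectors are orthogonal. Let $R^\sigma$ multiply $H_i$ by $\sigma_i$ for $i\le k$ and fix the orthogonal complement of these rows. This is a design with $\gamma_d=1/M$ and $\theta=1$, so Lemma B.1 gives the lower bound.

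For flatness, the classes are balanced and (4) gives $h_n(r,\pi)\le1/P=2\gamma_d$. By regularity, the global frequencies obey the same bound. Orthogonality of the columns gives $\frac1k\sum_{i\le k}H_i=e_{\mathsf d}-e_{\mathsf c}$. By (4), $\sum_ny_nh_n(r,\pi)$ is proportional to the $r$-th entry of
$$t_0+\frac1k\sum_{i=1}^k\sigma_it_i=\frac{2e_{\mathsf d}}P,$$
which vanishes for $r\ne\mathsf d$.

(b) For each $i\in[P]$ and $\zeta=\pm1$, take a complete bipartite component with $P$ nodes on each side. Give all its nodes the label $\zeta\sigma_i$. Each side carries the patterns $(r,\zeta\sigma_iH_{ir})$, $r\in\mathcal P$. The average winning margins at distances $1$ and $2$ are $1$ and $1-1/P$, so $z_m=1$. All frequencies are at most $1/P=\gamma_d$, and $\sum_iH_{ir}=0$ for $r\ne\mathsf d$. Hence the instance is $1$-flat.

Let $R^\sigma H_i=\sigma_iH_i$ for all $i$, and use the pattern vectors (5) below. The averaged feature in component $(i,\zeta)$ is $(\mathbf 1,\zeta H_i)/(P\sqrt2)$. Neither it nor the graph depends on $\sigma$. Each $\sigma_i$ is therefore unobserved with probability at least $1-L/P\ge1/2$, which gives expected error at least $1/4$.

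For both families, apply Theorem 4.4 with $\Lambda=2$ and $\delta=1/200$. The term $L^2\Lambda\gamma_d$ tends to zero as $M$ grows. ∎

## C. Useful Lemmas

**Proof of Lemma B.1.**

*Nodes and features.* Use the orthonormal patterns
$$\mu_{r,\pi}=(e_r,\ \pi R^\sigma e_r)/\sqrt2,\tag{5}$$
with $\mu_1=\mu_{\mathsf d,+}$ and $\mu_2=\mu_{\mathsf d,-}$. Choose an integer $S$ that makes all the counts below integral for every $\sigma$.

For each $g$, create a pool $\mathcal W_g$ of $S$ nodes. Assign tuples $(r,\pi,s_0,\dots,s_k)$ to them in exactly the proportions of the $g$-th law. A pool node has feature $\mu_{r,\pi}$ and type $(g,0,s_0)$.

For each $i\in[k]$ and $\zeta=\pm1$, also create a probe block $\mathcal Q_{g,i,\zeta}$ of $qS/(2k)$ nodes of type $(g,i,\zeta)$. Its patterns are spread equally over $\mathcal R\times\{\pm1\}$. Assign labels as in (i).

*Edges.* Define a symmetric relation within each group $g$.

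- Two pool nodes are related if they have the same $s_0$.
- A pool node is related to the nodes of $\mathcal Q_{g,i,\zeta}$ if it has $s_i=\zeta$.
- Two probe nodes are related if they have the same $\zeta$.

In particular, each node is related to itself. Take two copies of all nodes, and join a node of the first copy to a node of the second whenever they are related.

The neighbors of a node of type $(g,i,\zeta)$ are the $S/2$ pool nodes with $s_i=\zeta$, together with $k$ whole probe blocks. So the graph is regular of degree $(1+q)S/2=N/(4G)$.

By (B1), $\mathbb E[\pi e_r]=\mathbb E[s_ie_r]=0$. Given $s_i=\zeta$, the pattern $(r,\pi)$ therefore has probability $\frac12(p_g(r)+\pi\zeta t_{g,i}(r))$. This proves (4) at distance $1$.

By (B2), the discriminative fraction is $\gamma_d$, both globally and in every neighborhood. The confusion ratio is $0$ at pool nodes and $\epsilon_{\mathcal S}$ at probe nodes. Discriminative nodes have the required labels because they satisfy $\pi=s_0$.

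*The core distance is $1$.* The graph is bipartite, so each distance shell lies in one copy of one group. A pool node is adjacent to all its class-relevant nodes in one copy. Hence it has $\Delta_n(z)\le\Delta_n(1)$ for all $z$.

For a probe node, (B1) puts all pool nodes of its group in its own copy at distance $2$. Those in the other copy are then at distance $1$ or $3$. The votes in each copy sum to zero, so $\Delta_n(z)\le0<\Delta_n(1)$ for $z\ge2$. Thus $z_m=1$.

*Indistinguishability.* By (4) and (5), a node of type $(g,i,\zeta)$ has
$$\bar x_n=\frac{(p_g+qf,\ \zeta R^\sigma t_{g,i})}{\sqrt2\,(1+q)},$$
which does not depend on $\sigma$ by (B3). Number the nodes so that their types do not depend on $\sigma$. For a rigid design, we can also make each pool node's vector $(s_0,\dots,s_k)$ independent of $\sigma$. The graph is then the same for all $\sigma$.

The learner's input now depends on $\sigma_{g,i}$ only if a node of type $(g,i,\pm)$ is labeled. For $i\ge1$, this has probability at most $\chi L/(Gk)$. Otherwise, each node of these two types is misclassified with probability at least $1/2$. Summing over $(g,i)$ proves (ii). ∎

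The next lemma is a standard form of Kashin's (1977) theorem. We include its short proof.

**Lemma C.1.** *There is an absolute integer $C_0$ such that, for every $k$ and $b=C_0k$, some $\Psi\in\{\pm1\}^{k\times b}$ has the following property. Every rational vector of norm at most $b/4$ equals $\Psi\omega$ for a rational $\omega\in[-1,1]^b$.*

*Proof.* Draw $\Psi$ uniformly, and let $\phi(x)=\|\Psi^\top x\|_1/b$. For a fixed unit vector $x$, this is a mean of $b$ independent variables with absolutely bounded sub-Gaussian norm. By (2) and the sub-Gaussian Hoeffding inequality (Vershynin, 2010), $\phi(x)\in[1/2,3/2]$ except with probability $e^{1-c'b}$, where $c'>0$ is absolute.

The unit sphere has a $1/8$-net of size at most $17^k$. For large $C_0$, some $\Psi$ satisfies the bounds on the whole net. Since $\phi$ is a seminorm, its maximum on the sphere is at most $\frac32\cdot\frac87<2$. Its minimum is then at least $\frac12-\frac28=\frac14$.

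The support function of $\Psi[-1,1]^b$ is $b\phi$, so this convex set contains the ball of radius $b/4$. For a rational target, the solutions form a nonempty rational polytope, which has a rational vertex. ∎

**Proof of Lemma B.2.** Take $\Psi$ and $b$ from Lemma C.1, and set
$$B=Gb,\qquad \beta=\lceil\sqrt B\rceil\le2\sqrt B,\qquad \tau=\frac b{4\lceil\sqrt k\rceil}\ge\frac b{8\sqrt k}.$$
The hypothesis reads $144\gamma\sqrt{Bk}\le1$. Also, $\kappa\le1/12$ and $\kappa\theta\le2\gamma$. Let $\mathcal R$ consist of $[G]\times[b]$ together with four extra indices for each of its elements.

*The reflection.* Let $\psi_{g,i}\in\mathbb R^{\mathcal P}$ be row $i$ of $\Psi$, placed on the coordinates $\{g\}\times[b]$. Write $\sigma_g=(\sigma_{g,i})_{i\in[k]}$. Since $\|\tau\sigma_g\|\le b/4$, Lemma C.1 gives a rational $\omega$ on $[G]\times[b]$, with entries in $[-1,1]$, such that
$$\langle\psi_{g,i},\omega\rangle=\tau\sigma_{g,i}\quad\text{for all }g,i.$$
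By Lagrange's theorem, each $1-\omega_r^2$ is a sum of four rational squares. Put those four rationals on the extra indices of $r$, and set $\omega_{\mathsf d}=\omega_{\mathsf c}=0$. Then $\|\omega\|_\infty\le1$ and $\|\omega\|^2=B$ for every $\sigma$. Define
$$a=\beta(e_{\mathsf d}-e_{\mathsf c})-\omega,\qquad R^\sigma=I-\frac{2aa^\top}{2\beta^2+B},\qquad \alpha=\frac{\kappa\theta(2\beta^2+B)}{2\tau\beta}.$$
The matrix $R^\sigma$ is a reflection, and $\alpha$ does not depend on $\sigma$. We will construct laws with
$$t_{g,0}=\kappa(e_{\mathsf d}+e_{\mathsf c}),\qquad t_{g,i}=\kappa\theta\sigma_{g,i}(e_{\mathsf d}-e_{\mathsf c})+\alpha\psi_{g,i}-\frac{\kappa\theta}\beta\sigma_{g,i}\,\omega\quad(i\ge1).\tag{6}$$
The first vector is orthogonal to $a$, so $R^\sigma$ fixes it. The second equals $\alpha R^\sigma\psi_{g,i}$, because $\langle a,\psi_{g,i}\rangle=-\tau\sigma_{g,i}$. Hence $R^\sigma t_{g,i}=\alpha\psi_{g,i}$, as (B3) requires.

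*A bounded density for the votes.* All densities below are relative to the uniform law on signs. Split $[k]$ into $\lceil k/m\rceil$ blocks $J$ of size at most $m$. For $s\in\{\pm1\}^k$, let
$$\varphi(s)=\prod_J\Big(1+\frac\theta{\lambda_{|J|}}\operatorname{sgn}\sum_{i\in J}s_i\Big).$$
The choice of $m$ gives $\lambda_{|J|}\ge\theta$. So $\varphi$ is a density bounded by $2^{\lceil k/m\rceil}$, and $\mathbb E[s_i\varphi(s)]=\theta$ by (3). Define $\varphi^\pm(s_0,s)=\varphi(\pm s_0\,\sigma_g\odot s)$, where $\odot$ is the entrywise product.

*The laws.* Put $\alpha'=15B\kappa\theta/(\beta\lambda_k)$. We have
$$3\alpha b\le36\kappa\theta\beta\sqrt k\le144\gamma\sqrt{Bk}\le1,\qquad \alpha'\le30\gamma\sqrt{3Bk}\le1,$$
so the conditional means used below lie in $[-1,1]$. The $g$-th law is a mixture of five parts.

1. With weight $\kappa$, set $r=\mathsf d$, draw $(s_0,s)$ with density $\varphi^+$, and set $\pi=s_0$.
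2. With weight $\kappa$, set $r=\mathsf c$, draw $(s_0,s)$ with density $\varphi^-$, and set $\pi=s_0$.
3. With weight $\frac13-2\kappa$, draw $(r,\pi)$ uniformly from $\mathcal R\times\{\pm1\}$. Independently, draw $(s_0,s)$ with density $(1-3\kappa\varphi^+-3\kappa\varphi^-)/(1-6\kappa)$ if $k\le\ell m$, and uniformly otherwise. The first density is nonnegative because $6\kappa2^\ell\le1$.
4. With weight $\frac13$, draw $j\in[b]$ and signs $\zeta,s_0$ independently and uniformly. Set $r=(g,j)$ and $s_i=\zeta\Psi_{ij}$ for $i\ge1$. Draw $\pi$ with conditional mean $3\alpha b\,\zeta$.
5. With weight $\frac13$, draw $r\in\mathcal R$ and $(s_0,s)$ independently and uniformly. Draw $\pi$ with conditional mean $-\alpha'\omega_r\operatorname{sgn}\langle\sigma_g,s\rangle$.

All probabilities are rational, and every part has the symmetry in (B1). Part 5 gives positive probability to all values of $(s_0,s)$. The law of $r$ does not depend on $\sigma$.

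Only parts 1 and 2 contribute to $t_{g,0}$, and they give the value in (6). For $i\ge1$, parts 1 and 2 give the first term of $t_{g,i}$, part 3 gives zero, and part 4 gives $\alpha\psi_{g,i}$. By (3), part 5 gives $-\alpha'\lambda_k\sigma_{g,i}\omega/(15B)$, which is the last term. This proves (6), and hence (B2) and (B3).

If $k\le\ell m$, then $(s_0,s)$ is uniform under parts 1–3 combined. Its laws under parts 4 and 5 do not involve $\sigma$. So the design is rigid. ∎

**Proof of Lemma B.3.** For the $i$-th entry of the list, write $\xi_i=y_ih_i$, so that $\|\xi_i\|\le1$. Let $w$ be the solution on the whole list and $w_{-i}$ the solution without entry $i$. Let $E=\{i:\langle w_{-i},\xi_i\rangle\le0\}$.

By (1), the vector $2(\mu_1-\mu_2)/\gamma$ is feasible. The KKT conditions give $w=\sum_ic_i\xi_i$, where $c_i\ge0$ and $\langle w,\xi_i\rangle=1$ whenever $c_i>0$. Consequently,
$$\sum_ic_i=\|w\|^2\le8/\gamma^2.\tag{7}$$
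By Carathéodory's theorem for cones, we may assume that at most $M$ of the $c_i$ are nonzero. If $c_i=0$, then $w_{-i}=w$ and $i\notin E$. Hence $|E|\le M$.

For $i\in E$, let $w-u_i$ be the point of the segment from $w$ to $w_{-i}$ that is orthogonal to $\xi_i$. This point satisfies all the other constraints and has norm at most $\|w\|$. So $\langle u_i,\xi_i\rangle=1$, and $\langle u_i,\xi_j\rangle\le0$ whenever $j\ne i$ and $c_j>0$. It follows that
$$1\le\|u_i\|^2\le2\langle u_i,w\rangle=2\Big(c_i-\sum_{j\ne i}c_j|\langle u_i,\xi_j\rangle|\Big).\tag{8}$$
In particular, $c_i\ge1/2$, and (7) gives $|E|\le16/\gamma^2$.

For the third bound, fix $t>0$. Let $E_t=\{i\in E:t/2<c_i\le t\}$ and $K=|E_t|$. Let $U$ and $\Xi$ have rows $u_i$ and $\xi_i$ for $i\in E_t$, and put $A=U\Xi^\top$. The diagonal entries of $A$ are $1$. By (8), the absolute values of the other entries in each row sum to at most $2$, and $\|u_i\|^2\le2t$. Thus
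$$\operatorname{tr}A=K,\qquad\|A\|_F^2\le5K,\qquad\|U\|_F^2\le2tK .$$

Call pattern $j$ *heavy* if $\nu_j>\rho/(8t)$. There are at most $8t/\rho$ heavy patterns. Let $\Pi$ be the orthogonal projection of $\mathbb R^K$ onto the span of the heavy columns of $\Xi$. Let $\Xi'$ be $\Xi$ with those columns set to zero.

By (1), every entry of $\Xi'$ has magnitude at most $1/(8t)$. Each row has $\ell_1$ norm at most $1$, so $\|\Xi'\|_F^2\le K/(8t)$. The Cauchy–Schwarz inequality now gives
$$K=\operatorname{tr}(A\Pi)+\operatorname{tr}\big(U\Xi'^\top(I-\Pi)\big)\le\sqrt{5K\cdot8t/\rho}+K/2 .$$
Hence $|E_t|\le160t/\rho$.

Sum this over $t=t_0,t_0/2,t_0/4,\dots$, and use (7) to count the indices with $c_i>t_0$. This gives
$$|E|\le\frac{320t_0}\rho+\frac8{\gamma^2t_0}.$$
At $t_0=\gamma^{-1}\sqrt{\rho/40}$, the right side is less than $102/(\gamma\sqrt\rho)$. ∎

**Proof of Lemma B.4.** An update at node $n$ changes the total weight by $\eta_n|\mathcal N^n|\,y_nF(n)\le0$. So the total weight never exceeds $2N$. Consider
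$$\Phi=\sum_{v\in\mathcal D_1}\ln w_v^++\sum_{v\in\mathcal D_2}\ln w_v^- .$$
It starts at $0$, and Jensen's inequality gives $\Phi\le\gamma_dN\ln(2/\gamma_d)$ at all times.

Let $J\ge\gamma_d|\mathcal N^n|/2$ be the number of discriminative nodes in $\mathcal N^n$. By (A1), $\eta_n\le\theta/2\le1/2$. Using (A3) and the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, an update increases $\Phi$ by at least
$$J(\theta\eta_n-\eta_n^2)\ge\frac{J\theta\eta_n}2\ge\frac{\gamma_d\rho\theta^2N}8 .$$
Dividing the upper bound on $\Phi$ by this increase proves the lemma. ∎

## D. Extension of the Analysis

### D.1. Fixed patterns

The pattern vectors (5) vary with $\sigma$. For a learner whose predictions are invariant in distribution under orthogonal maps of the feature space, each hard instance can be rotated to any prescribed orthonormal patterns without changing its error. The lower bounds then hold even for one-hot features.

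SGD on a network with an isotropic Gaussian first layer has this invariance (Ng, 2004; Warmuth et al., 2021). So does the GCN of Li et al. with $W_V^{(0)}=I$ and Gaussian $W_O^{(0)}$. Indeed, under $x\mapsto Ox$, the map $(W_O,W_V)\mapsto(W_OO^\top,OW_VO^\top)$ preserves the initial law and the outputs, and it commutes with the gradient steps.

### D.2. Self-loops

The convolution of Kipf & Welling includes a node in its own average. To cover it, take one copy of the nodes in Lemma B.1 and join distinct related nodes. The relation is reflexive, so the closed neighborhoods all have the same size and satisfy (4) and (A1)–(A3). The indistinguishability argument is unchanged. Both lower bounds therefore also hold when voting and averaging use closed neighborhoods.
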